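# Geometric convergence of the CIG method for mixtures of ECD: a pathwise proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mixtures of elliptically-contoured distributions (ECD) can be estimated online by the component-wise information gradient (CIG) method of Zhou, Said and Berthoumieu. Their main result says that, while the estimates stay near the true parameter, the expected excess cross-entropy decays geometrically, down to a level inversely proportional to the mini-batch size. The present paper gives a simpler proof. In the metric which defines the method, one completed square bounds each update, and a single expectation is taken at the end. The proof assumes a locally $C^2$ cross-entropy with nonsingular Hessian at the true parameter, and an unbiased stochastic gradient with locally bounded second moment. These assumptions are then proved for generalized Gaussian mixtures with distinct components (with shape parameters above 1/4 in dimension one). They are also proved for Student mixtures with distinct components, outside an explicit set of parameters on which the strong convexity claimed in the original result fails.**

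***Index Terms*— elliptically-contoured distribution, mixture, information metric, online estimation, rate of convergence**

## I. Introduction

Elliptically-contoured distributions (ECD) extend the Gaussian model by letting the radial profile of the density vary [1]. Two familiar examples are the multivariate generalized Gaussian distributions (MGGD) [2] and the multivariate Student T-distributions (MSTD), whose mixtures are a standard tool of robust clustering [3].

Riemannian optimization was applied to Gaussian mixtures in [4], and to mixtures of ECD with known shape parameters in [5]. For unknown shape parameters, Zhou, Said and Berthoumieu proposed the online CIG method [6]. Their Proposition 1 asserts that the cross-entropy is smooth and strongly convex near the true parameter, and that the method converges geometrically, up to a constant error, while it stays there. Its proof is sketched along the lines of [7]. It follows the usual analysis of stochastic gradient descent under the Polyak-Łojasiewicz inequality (see [8] and [9, Appendix C]).

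This route has three inconveniences. First, it passes between two metrics by means of eigenvalue bounds, which do not hold automatically. Second, it takes an expectation at every iteration, although the contraction factors that it then multiplies are random. Third, it leaves the existence of a suitable neighborhood unproved.

The present paper takes a shorter route, with the following features.

- Each update is analyzed in the metric of the method itself. No eigenvalue bound is needed, and the descent estimate only uses the fact that the step-size is at most $1/L$.
- The estimate is deterministic, so it can be iterated along each trajectory. Probability enters once, through the variance of a sample mean.
- The neighborhood is constructed under the regularity and nondegeneracy assumptions (A1) and (A2) below. For MGGD and MSTD with finite information constants, (A1) is proved, and the parameters which satisfy (A2) are determined exactly.

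The completed square behind the proof is due to earlier work. It appears in Friedlander and Schmidt's analysis of gradient descent with errors [10, Lemma 2.1], where the use of scaled norms is also noted. The observation made here is that, in the right metric, it replaces the whole chain of estimates in [6]. The compactness argument for the update map is in the spirit of [11].

Sections II and III recall the problem and the metric. Section IV states the convergence result, and Section V applies it to MGGD and MSTD. Complete proofs are in the supplementary material. Part A is the new proof, and Part B is the verification for the two families, which has no counterpart in [6].

## II. Formulation of the Problem

Consider $K$ densities on $\mathbb R^p$, with locations $\mu_k$, positive-definite scatter matrices $\Sigma_k$ and shapes $\beta_k>0$,

$$f_k(x)=c(\beta_k)\det(\Sigma_k)^{-1/2}g(\delta_k,\beta_k),\qquad \delta_k=(x-\mu_k)^\dagger\Sigma_k^{-1}(x-\mu_k). \tag{1}$$

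Here $c(\beta)$ normalizes the density. The two main examples are

$$g(\delta,\beta)=e^{-\delta^\beta/2}\quad\text{(MGGD)},\qquad g(\delta,\beta)=(1+\delta/\beta)^{-(p+\beta)/2}\quad\text{(MSTD)}. \tag{2}$$

The mixture density is $f(x|\theta)=\sum_k w_kf_k(x)$. Its weights are written $w_k=r_k^2$, with $r$ on the unit sphere $S^{K-1}$, and its parameter is $\theta=(r,(\mu_k,\Sigma_k,\beta_k)_k)$.

The data are independent samples from $f(\cdot|\theta^*)$, and all the weights of $\theta^*$ are positive. With $q(\theta;x)=-\ln f(x|\theta)$, the cross-entropy and its excess are

$$D(\theta)=\mathbb E\,q(\theta;x),\qquad \Delta(\theta)=D(\theta)-D(\theta^*). \tag{3}$$

The excess $\Delta$ is a Kullback-Leibler divergence, so $\theta^*$ minimizes $D$.

## III. The component-wise information metric

The metric of [6] gives a tangent vector $V$ the squared length

$$\begin{aligned}\|V\|^2=|V^r|^2+\sum_k\Big\{&I_{\mu_k}V^{\mu_k\dagger}\Sigma_k^{-1}V^{\mu_k}+I_{\Sigma_k,1}\operatorname{tr}\big[(\Sigma_k^{-1}V^{\Sigma_k})^2\big]\\&+I_{\Sigma_k,2}\big[\operatorname{tr}(\Sigma_k^{-1}V^{\Sigma_k})\big]^2+I_{\beta_k}(V^{\beta_k})^2\Big\}.\end{aligned} \tag{4}$$

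The information constants $I$ are functions of $\beta_k$, taken from the Fisher information of a single component. Their values will not matter. It is enough that, near $\theta^*$, they are finite and continuous and make (4) positive-definite. Put $J_{\Sigma,1}=1/I_{\Sigma,1}$ and $J_{\Sigma,2}=1/(I_{\Sigma,1}+pI_{\Sigma,2})$.

The scalar product of (4) is denoted $\langle\cdot,\cdot\rangle$, and its gradient $\nabla^\odot$. The CIG is the vector field $\nabla^\odot q$, so that

$$\langle\nabla^\odot q,V\rangle=\mathrm dq\cdot V. \tag{5}$$

As in [6], geodesics, convexity and Hessians refer to the ordinary product metric, whose norm is written $|\cdot|$. This metric is round in $r$, affine-invariant in each $\Sigma_k$, and Euclidean in each $\mu_k$ and $\beta_k$.

## IV. The CIG Method

The method moves from $\theta$ in the direction $V$ by the smooth map

$$R_\theta(V)=\Big(\mathrm{Exp}_r(V^r),\ \big(\mu_k+V^{\mu_k},\ \Sigma_k\exp(\Sigma_k^{-1}V^{\Sigma_k}),\ \beta_ke^{V^{\beta_k}/\beta_k}\big)_k\Big), \tag{6}$$

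where $\mathrm{Exp}$ is the exponential map of the sphere. Note that $R_\theta(0)=\theta$, and that the derivative of $R_\theta$ at $0$ is the identity. Given a fresh mini-batch $B^{(t+1)}$ of size $b$,

$$\theta^{(t+1)}=R_{\theta^{(t)}}\Big(-\frac{\eta^{(t+1)}}{b}\sum_{x\in B^{(t+1)}}\nabla^\odot q(\theta^{(t)};x)\Big),\qquad \eta^{(t+1)}=\frac{\tau^{(t)}_{\min}}{L\,\tau^{(t)}_{\max}}. \tag{7}$$

The step-size involves the values at $\theta^{(t)}$ of

$$\begin{aligned}\tau_{\min}&=\min_k\min\{1,\ \lambda_{\min}(\Sigma_k)/I_{\mu_k},\ J_{\Sigma_k,2},\ 1/I_{\beta_k}\},\\ \tau_{\max}&=\max_k\max\{1,\ \lambda_{\max}(\Sigma_k)/I_{\mu_k},\ J_{\Sigma_k,1},\ 1/I_{\beta_k}\}^2.\end{aligned} \tag{8}$$

These are continuous functions of $\theta$, and $0<\tau_{\min}\le1\le\tau_{\max}$. Nothing else about them is used in the proof.

The following assumptions are implicit in [6].

**(A1)** Near $\theta^*$, the function $D$ is $C^2$, $\mathbb E\,\nabla^\odot q=\nabla^\odot D$, and $\mathbb E\|\nabla^\odot q\|^2$ is bounded.

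**(A2)** The Hessian of $D$ at $\theta^*$ is positive-definite.

Assumption (A2) cannot be dropped, since it follows from conclusion (ii) below.

**Proposition 1 (fast convergence of CIG).** *Assume (A1) and (A2). There are a compact convex neighborhood $\Theta^*$ of $\theta^*$ and constants $L,\alpha>0$ such that, on $\Theta^*$,*

*(i) $D$ is $L$-geodesically smooth: $\mathrm{Hess}\,D(V,V)\le L|V|^2$;*

*(ii) $D$ is $\alpha$-geodesically strongly convex: $\mathrm{Hess}\,D(V,V)\ge\alpha|V|^2$.*

*Moreover, there is a constant $\rho\in(0,1)$ with the following property. Run (7) from any $\theta^{(0)}\in\Theta^*$ with any mini-batch size $b$, and let $S_T$ be the event that $\theta^{(0)},\dots,\theta^{(T)}$ all lie in $\Theta^*$. Then, for every $T\ge1$,*

$$\mathbb E\big[\mathbf 1_{S_T}\Delta(\theta^{(T)})\big]\le\rho^T\Delta(\theta^{(0)})+\varepsilon_*^2,\qquad \varepsilon_*^2=\frac{\sigma^2}{4\alpha b}, \tag{9}$$

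*where $\sigma^2=\sup_{\Theta^*}\mathbb E\|\nabla^\odot q\|^2$. On $S_T$,*

$$\rho^T\le c_T:=\prod_{t=0}^{T}\Big\{1-\frac{\alpha[\tau_{\min}^{(t)}]^2}{L\,\tau_{\max}^{(t)}}\Big\}. \tag{10}$$

The hypothesis in [6] is that the estimates remain in $\Theta^*$. In that case $\mathbf 1_{S_T}=1$, and (9) and (10) give the bound [6, (20)],

$$\mathbb E\big[D(\theta^{(T)})-D(\theta^*)\big]\le c_T\big[D(\theta^{(0)})-D(\theta^*)\big]+\varepsilon_*^2 .$$

It holds for almost every value of the random product $c_T$, and hence also with $\mathbb E\,c_T$ in its place. The product decays geometrically, because its factors are bounded away from $1$ on $\Theta^*$. The error $\varepsilon_*^2$ is proportional to $1/b$.

The restriction $T\ge1$ is necessary. Since $c_0<1$, the bound fails at $T=0$ when $b$ is large and $\theta^{(0)}\neq\theta^*$. As in [6], no claim is made about the probability of $S_T$.

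## V. Mixtures of MGGD and MSTD

For MGGD, the constant $I_\mu$ is finite exactly when $p+4\beta>2$. This is automatic for $p\ge2$, and the method is undefined without it.

**Proposition 2.** *Let $\theta^*$ describe a mixture of MSTD, or a mixture of MGGD with $p+4\beta_k>2$ for all $k$. Then (A1) holds.*

*For MGGD, (A2) holds if and only if the components of $\theta^*$ are pairwise distinct. For MSTD, (A2) holds if and only if they are pairwise distinct and no two of them satisfy*

$$\mu_j=\mu_k,\qquad \beta_j\Sigma_j=\beta_k\Sigma_k,\qquad \beta_j=\beta_k+2. \tag{11}$$

Thus, for these two families, Proposition 1 applies to every $\theta^*$ at which its conclusion (ii) can be true. When two components coincide, or two Student components satisfy (11), the strong convexity asserted in [6] is false.

Assumption (A2) amounts to first-order identifiability. Ho and Nguyen proved this property for MGGD with shape at least $1$, and for MSTD with a fixed number of degrees of freedom [12]. The exception (11) is analogous to those found for gamma mixtures in [12], and for logistic mixtures by Shi [13], who also argues through complex zeros. Comparing tails, as is done below for MGGD, is a classical device in identifiability proofs (see [14]).

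## VI. Conclusion

Under (A1) and (A2), the local geometric convergence of the CIG method follows from one completed square in the component-wise information metric, and one geometric series. For MGGD and MSTD with finite information constants, these assumptions reduce to explicit conditions on the true components. Other subfamilies of ECD are covered as soon as (A1) and (A2) are checked for them.

## References

[1] D. Kelker, "Distribution theory of spherical distributions and a location-scale parameter generalization," Sankhyā, Series A, pp. 419–430, 1970.

[2] E. Gómez, M. A. Gómez-Villegas, and J. M. Marín, "A multivariate generalization of the power exponential family of distributions," Communications in Statistics - Theory and Methods, vol. 27, no. 3, pp. 589–600, 1998.

[3] D. Peel and G. J. McLachlan, "Robust mixture modelling using the t distribution," Statistics and Computing, vol. 10, no. 4, pp. 339–348, 2000.

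[4] R. Hosseini and S. Sra, "An alternative to EM for Gaussian mixture models: batch and stochastic Riemannian optimization," Mathematical Programming, vol. 181, no. 1, pp. 187–223, 2020.

[5] S. Li, Z. Yu, and D. Mandic, "A universal framework for learning the elliptical mixture model," arXiv:1805.08045.

[6] J. Zhou, S. Said, and Y. Berthoumieu, "Adaptive online estimation for mixtures of ECD: a geometric approach," HAL, hal-04270504.

[7] S. Y. Meng, S. Vaswani, I. H. Laradji, M. Schmidt, and S. Lacoste-Julien, "Fast and furious convergence: Stochastic second order methods under interpolation," in AISTATS, 2020, pp. 1375–1386.

[8] L. Bottou, F. E. Curtis, and J. Nocedal, "Optimization methods for large-scale machine learning," SIAM Review, vol. 60, no. 2, pp. 223–311, 2018.

[9] H. Karimi, J. Nutini, and M. Schmidt, "The Polyak-Łojasiewicz paper: a 10-year retrospective," arXiv:2611.17745, 2026.

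[10] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," SIAM Journal on Scientific Computing, vol. 34, no. 3, 2012.

[11] N. Boumal, P.-A. Absil, and C. Cartis, "Global rates of convergence for nonconvex optimization on manifolds," IMA Journal of Numerical Analysis, vol. 39, no. 1, pp. 1–33, 2019.

[12] N. Ho and X. Nguyen, "Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures," arXiv:1501.02497, 2015.

[13] Z. Shi, "Finite and compactly supported mixtures of multivariate logistic laws," arXiv:2612.10568, 2026.

[14] H. Holzmann, A. Munk, and T. Gneiting, "Identifiability of finite mixtures of elliptical distributions," Scandinavian Journal of Statistics, vol. 33, no. 4, pp. 753–763, 2006.

[15] M. P. do Carmo, Riemannian Geometry. Birkhäuser, 1992.

## Supplementary Material

### A. Proof of Proposition 1

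***The neighborhood.*** Sufficiently small Riemannian balls are geodesically convex [15, Ch. 3]. Take for $\Theta^*$ such a closed ball about $\theta^*$, inside the open set where (A1) holds. Choose it so small that $\mathrm{Hess}\,D$ is positive-definite on it, and that $\tau_{\min}/\tau_{\max}$ varies by at most a factor $2$.

By compactness, $a_0|V|^2\le\mathrm{Hess}\,D(V,V)\le L|V|^2$ on $\Theta^*$ for some $a_0,L>0$. Choose $0<a<a_0$ such that $a\|V\|^2\le a_0|V|^2$ on $\Theta^*$, and set $\alpha=a/4$. This gives (i) and (ii).

After enlarging $L$, the following hold whenever $\theta$ and $R_\theta(V)$ lie in $\Theta^*$:

$$\Delta(R_\theta(V))\le\Delta(\theta)+\langle\nabla^\odot D,V\rangle+\tfrac L2\|V\|^2, \tag{12}$$

$$\|\nabla^\odot D\|^2\ge2a\,\Delta(\theta). \tag{13}$$

For $\|V\|$ below a fixed threshold, (12) is Taylor's formula for $D\circ R_\theta$. Above the threshold, $\Delta(R_\theta(V))-\Delta(\theta)-\langle\nabla^\odot D,V\rangle$ is $O(1+\|V\|)$, and hence $O(\|V\|^2)$. For (13), let $V$ be the initial velocity of the geodesic from $\theta$ to $\theta^*$. Then

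$$-\Delta(\theta)\ge\langle\nabla^\odot D,V\rangle+\tfrac a2\|V\|^2\ge-\tfrac1{2a}\|\nabla^\odot D\|^2 .$$

The same arguments give (12) and (13) in the product metric, which is how (i) and (ii) are expressed in [6].

***One update.*** Write $\Delta_t=\Delta(\theta^{(t)})$, $\eta=\eta^{(t)}$ and $G=\nabla^\odot D(\theta^{(t-1)})$. Write the mini-batch CIG at $\theta^{(t-1)}$ as $G+\xi_t$. Suppose that $\theta^{(t-1)}$ and $\theta^{(t)}$ lie in $\Theta^*$. Since $L\eta\le1$, inequalities (12) and (13) give

$$\begin{aligned}\Delta_t&\le\Delta_{t-1}-\eta\langle G,G+\xi_t\rangle+\tfrac\eta2\|G+\xi_t\|^2\\&=\Delta_{t-1}-\tfrac\eta2\|G\|^2+\tfrac\eta2\|\xi_t\|^2\\&\le(1-a\eta)\,\Delta_{t-1}+\tfrac\eta2\|\xi_t\|^2 .\end{aligned} \tag{14}$$

***Summation.*** On $\Theta^*$, the step-size lies between its minimum $\eta_0>0$ and $2\eta_0$. Put $\rho=1-a\eta_0$, which lies in $(0,1)$ because $a<L$. Set $\xi_t=0$ when $\theta^{(t-1)}\notin\Theta^*$. Iterating (14) gives

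$$\mathbf 1_{S_T}\Delta_T\le\rho^T\Delta_0+\eta_0\sum_{t=1}^T\rho^{T-t}\|\xi_t\|^2 .$$

Given the past, $\xi_t$ is a mean of $b$ independent centered vectors, so $\mathbb E\|\xi_t\|^2\le\sigma^2/b$. The last term therefore has expectation at most $\eta_0\sigma^2/(b(1-\rho))=\sigma^2/(ab)$. This is (9).

Finally, on $S_T$, each factor of $c_T$ equals $1-\alpha\tau^{(t)}_{\min}\eta^{(t+1)}\ge1-a\eta_0/2\ge\sqrt\rho$. There are $T+1\le2T$ factors, and (10) follows. ∎

***Remark on the constants.*** The shorter argument does not weaken the contraction. Let $P$ be the operator which maps product-metric gradients to gradients for (4). The estimates [6, (30)] rest on its eigenvalues lying in $[\tau_{\min},\sqrt{\tau_{\max}}]$. Where they do, let $L$ and $\alpha$ be *any* constants for which (12) and (13) hold in the product metric, with $\alpha$ in place of $a$. Then $L\eta|V|^2\le\|V\|^2$ and $\|\nabla^\odot D\|^2\ge2\alpha\tau_{\min}\Delta$. So (14) holds with exactly the factor $1-\alpha\tau_{\min}^2/(L\tau_{\max})$.

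That eigenvalue range is not automatic. The eigenvalue $J_{\Sigma,2}$ is absent from $\tau_{\max}$, and it exceeds $J_{\Sigma,1}$ for MSTD and for MGGD with $\beta<1$ (see [6, Table II]). The proof above does not depend on it.

### B. Proof of Proposition 2

***Regularity.*** Use $w_1,\dots,w_{K-1}$ and the $(\mu_k,\Sigma_k,\beta_k)$ as coordinates on a small compact convex neighborhood of $\theta^*$, and write $\partial$ for derivatives in them. Put $\ell_k=\ln(w_kf_k)$ and $o_k=w_kf_k/f\in[0,1]$. Then

$$\partial\ln f=\sum_ko_k\,\partial\ell_k,\qquad \partial\ln o_k=\partial\ell_k-\partial\ln f .$$

By (2), the function $\ell_k$, its first derivatives, and those second derivatives which involve $\mu_k$ at most once, are bounded by $m(x-\mu_k)$, where

$$m(y)=C\ln(2+|y|)\quad\text{(MSTD)},\qquad m(y)=C(|y|^{-\nu}+|y|^C)\quad\text{(MGGD)}.$$

Here $\nu$ is any positive number larger than every $1-2\beta_k$. Since $p+4\beta_k>2$, it can be chosen with $2\nu<p$.

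For some $\epsilon>0$, the densities are uniformly $O((1+|x|)^{-p-\epsilon})$ for MSTD, and $O(e^{-|x|^\epsilon})$ for MGGD. Hence the products

$$f(x-u|\theta')\,m(x-u')\,m(x-u''),\qquad u,u',u''\text{ bounded}, \tag{15}$$

are uniformly integrable, with uniformly small tails. In particular, $\mathbb E\|\nabla^\odot q\|^2$ is bounded.

Consider an integrand which is continuous in the parameters, is smooth in them except when its argument meets a center, and has first derivatives bounded by sums of products (15). Its integral is $C^1$, and may be differentiated under the integral sign. Indeed, along a segment of parameters, the integrand is continuous and piecewise smooth for almost every $x$. Fubini's theorem then expresses the increment of the integral through the integrated derivative, which is continuous by Vitali's theorem.

Apply this rule to $D$ and to $\int f=1$. It gives $\partial D(\theta)=\Gamma(\theta^*,\theta)$ and $\Gamma(\theta,\theta)=0$, where

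$$\Gamma(\theta',\theta)=-\int f(x|\theta')\,\partial\ln f(x|\theta)\,dx=-\sum_k\int\big[f(\cdot|\theta')\,o_k\,\partial\ell_k\big](y+\mu_k)\,dy .$$

After the shift $x=y+\mu_k$, the factor $\partial\ell_k$ no longer depends on $\mu_k$. The rule therefore applies once more, and $\Gamma$ is $C^1$. This proves (A1). Differentiating $\Gamma(\theta,\theta)=0$ now gives

$$\mathrm{Hess}\,D(\theta^*)(V,V)=\int\dot f^{\,2}/f\;dx, \tag{16}$$

where a dot denotes the derivative at $\theta^*$ along $V$.

***Reduction to linear independence.*** With $h=\ln g$, write $\dot f=\sum_kF_k$, where

$$F_k=\dot w_kf_k+w_k\dot f_k=w_kf_k\,\big(C_k+\dot\delta_k\,\partial_\delta h+\dot\beta_k\,\partial_\beta h\big).$$

Here $C_k$ is a constant. The polynomial $\dot\delta_k$ is the sum of a linear form in $x-\mu_k$, which determines $\dot\mu_k$, and a quadratic form, which determines $\dot\Sigma_k$.

Suppose that $F_k=0$. At infinity, $\partial_\beta h$ exceeds the other two terms by a logarithmic factor, so $\dot\beta_k=0$. The part which is odd in $x-\mu_k$ gives $\dot\mu_k=0$. Letting $x\to\mu_k$ gives $C_k=0$, whence $\dot\Sigma_k=0$ and $\dot w_k=0$. By (16), it follows that (A2) holds if $\sum_kF_k=0$ forces every $F_k$ to vanish.

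***The exceptions.*** If two components coincide, moving weight between them gives $\dot f=0$, so (A2) fails.

For MSTD, put $Q_k=1+\delta_k/\beta_k$ and $\gamma_k=(p+\beta_k)/2$, so that $f_k\propto Q_k^{-\gamma_k}$. Condition (11) says that $Q_j=Q_k$ and $\gamma_j=\gamma_k+1$. The variation $\dot\Sigma_k=\Sigma_k$ then gives

$$\dot f_k=\tfrac{\beta_k}2f_k-\gamma_kf_k/Q_k=\tfrac{\beta_k}2(f_k-f_j),$$

because $f_k/Q_k\propto f_j$ and $\int\dot f_k=0$. Adding the variation $\dot w_j=-\dot w_k=w_k\beta_k/2$ gives $\dot f=0$, so (A2) fails again.

From now on, exclude these cases. Suppose that $\sum_kF_k=0$, and that some $F_k$ is nonzero.

***Independence for MSTD.*** Here

$$F_k=Q_k^{-\gamma_k-1}(A_k+d_kQ_k\ln Q_k),$$

where $d_k$ is a constant and $A_k$ is a real polynomial of degree at most $2$. Each $Q_k$ has minimum $1$, so distinct $Q_k$ are not proportional. Restrict to a generic line $x=x_0+sv$, on which they remain non-proportional and some $F_k$ remains nonzero. On this line, each $Q_j$ has one root $z_j$ in the upper half-plane, and $z_i=z_j$ only if $Q_i=Q_j$.

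Continue the identity $\sum_jF_j=0$ analytically in $s$, avoiding the roots, and approach $z=z_k$ along a segment. The terms with $z_j\ne z$ stay bounded. A nonzero term with $z_j=z$ blows up at exactly one of the rates

$$|s-z|^{-\gamma_j-1},\qquad |s-z|^{-\gamma_j}\,\big|\ln|s-z|\big|,\qquad |s-z|^{-\gamma_j}.$$

The first occurs if $A_j(z)\neq0$. Otherwise, $A_j$ is a constant multiple of $Q_j$ on the line, and one of the other two occurs.

Two such terms can share a rate only if their exponents $\gamma$ are equal or differ by $1$. These are the excluded cases. The fastest term therefore cannot be cancelled, a contradiction.

***Independence for MGGD.*** The following observation is used twice.

(∗) A nonempty finite sum $\sum_je^{u_j(t)}\varphi_j(t)$, with continuous $u_j$, cannot vanish for all large $t$ if each $|\varphi_j|$ eventually lies between two powers of $t$, and each $|\mathrm{Re}(u_i-u_j)|$, $i\ne j$, eventually exceeds a positive power of $t$. Indeed, one term then dominates the others.

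First, $F_k=0$ whenever $\beta_k$ is not an integer. To see this, fix a center $\mu$, and consider only the components with $\mu_k=\mu$. For a generic direction $v$, their pairs $(\beta_k,\kappa_k)$ are distinct, where $\kappa_k=\frac12(v^\dagger\Sigma_k^{-1}v)^{\beta_k}$. For $s>0$,

$$F_k(\mu\pm sv)=\exp(-\kappa_ks^{2\beta_k})\,\varphi_k^\pm(s),$$

where $\varphi_k^\pm$ is a linear combination of $1$, $s^{2\beta_k-1}$, $s^{2\beta_k}$ and $s^{2\beta_k}\ln s$.

The sum of these $F_k$ is minus the sum of the remaining ones, so it extends analytically across $\mu$. Continuing it through a half-turn about $s=0$ gives

$$\sum_k\exp\big(-\kappa_ke^{2\pi i\beta_k}s^{2\beta_k}\big)\,\varphi_k^+(e^{i\pi}s)=\sum_k\exp\big(-\kappa_ks^{2\beta_k}\big)\,\varphi_k^-(s). \tag{17}$$

Both sides are entire functions of $\ln s$, so (17) holds on every ray $s=te^{i\psi}$.

Collect the terms of (17) which have the same exponent $-\kappa s^{2\beta}$. For generic $\psi$, the numbers $\mathrm{Re}(\kappa e^{2i\beta\psi})$ are nonzero, and they are distinct for distinct $\kappa$ with the same $\beta$. By (∗), every collected coefficient vanishes.

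If $\beta_k$ is not an integer, then $\kappa_ke^{2\pi i\beta_k}$ is not a positive real number. The $k$-th exponent on the left then occurs nowhere else in (17), so $\varphi_k^+=0$. This holds for a dense set of directions $v$, and hence $F_k=0$.

All the nonzero $F_k$ thus have integer $\beta_k$. The corresponding $\delta_k^{\beta_k}$ are distinct polynomials with minimum $0$, so their differences are nonconstant. On a generic line $x=x_0+tv$, these differences remain nonconstant, and some $F_k$ remains nonzero. There,

$$F_k=e^{-\delta_k^{\beta_k}/2}\,(A_k+B_k\ln\delta_k),$$

with polynomials $A_k$ and $B_k$ in $t$. By (∗), these terms cannot sum to zero. This contradiction completes the proof. ∎
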